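# A Short Proof of Dense Reachability for Two Particles in One-Dimensional Acoustic Standing Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching between the resonance modes of a microfluidic channel moves suspended particles without contact. This paper treats the ideal one-dimensional model of two non-interacting particles with distinct positive coefficients. Wu, Perticarari and Baasch showed that its reachability sets become dense in each invariant quarter of the state space as the number of modes grows. Their proof uses a computed decomposition of the nine-mode controllability graph and a recursion over scales. We give a direct proof that needs neither. After the particles have been separated once, a single arithmetic identity yields an explicit path to every stable equilibrium in the quarter. The path also shows that $4k$ modes suffice for accuracy $1/k$, for every $k\ge2$.

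**Keywords:** Acoustic manipulation, Controllability analysis, Switched systems

## I. Introduction

Acoustic standing waves are used in Lab-on-Chip devices to handle cells and other small particles. One resonance mode can only collect the particles at its own equilibria. Experiments show that a sequence of modes can steer them individually [5], [8].

On the theoretical side, transport by frequency sweeping was studied by Möller [3] and Trujillo et al. [6]. Glynne-Jones et al. [2] obtained intermediate equilibria by alternating between two modes. Wu, Perticarari and Baasch [7] treated the one-dimensional device as a control system and introduced a controllability graph on its stable equilibria. Their main theorem [7, Theorem 1] concerns two particles with distinct positive coefficients. It states that the reachability sets become dense in each of four invariant squares as the number of modes tends to infinity. A later paper of the same authors [4] studies local controllability, mainly by simulation.

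The only earlier proof of the density theorem that we know is the one in [7]. It starts from the graph for nine modes, which has 58 vertices in each square. The strong connectivity of this part of the graph is found by computation and reported in figures. A scaling lemma transfers it to smaller squares, and the resulting components are joined recursively.

This paper contributes the following:

- We prove the theorem by writing down a path to each equilibrium. The proof needs no graph computation, scaling lemma or recursion over scales.
- Under the same assumptions, we read off from the path that $4k$ modes give accuracy $1/k$ ($k\ge 2$) from every initial state in the square. This number is independent of the coefficients and optimal up to a constant factor.

The graph, its notation, the reduction by symmetry and the idea of leaving the diagonal by interrupting a mode come from [7]. The last step of our path is a discrete form of frequency sweeping [3], [6]. The additional idea is to change the mode number in steps of two while the particles are on opposite sides of the point $1/4$.

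*Notations:* We write ${\rm I}_N=\{1,\dots,N\}$. The open interval from $a$ to $b$ is $]a,b[$, and ${\rm cl}\,S$ is the closure of $S$. Distances are measured in the maximum norm $\|\cdot\|$.

## II. Modeling and Problem Formulation

### A. Two particles in a standing wave

Scale the channel to $[0,1]$, and neglect inertia and particle interactions. Balancing the acoustic radiation force [1] against the Stokes drag gives the model of [7]:

$$
\dot x_1=A_1u\sin(2\pi ux_1),\qquad \dot x_2=A_2u\sin(2\pi ux_2). \tag{1}
$$

The input is the mode number $u\in{\rm I}_N$. Throughout, $A_1,A_2>0$. This sign condition is implicit in [7], whose stable equilibria and regions of attraction are those in (2) below.

Every mode leaves the lines $x_l\in\{0,\frac12,1\}$, $l=1,2$, invariant. Hence the four open squares bounded by these lines are invariant. Since $\sin(2\pi u(1-s))=-\sin(2\pi us)$, the reflection $x_l\mapsto1-x_l$ of either coordinate preserves (1). The four squares are therefore equivalent.

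### B. Reachability sets

Let ${\rm Reach}_N(x)$ be the set of states reached from $x$ in finite time by piecewise constant inputs with values in ${\rm I}_N$.

The forward flow of each mode $u\le N$ is continuous and maps this set into itself, so it also maps the closure into itself. Thus ${\rm cl}\,{\rm Reach}_N(x)$ contains the forward trajectory of each of its points under each available mode, together with the limit of that trajectory.

## III. Global Controllability Analysis

### A. Stable equilibria and their regions of attraction

On the interval $]\frac{i-1}{m},\frac im[$, the function $\sin(2\pi ms)$ is positive to the left of the midpoint and negative to the right. Under mode $m$, a particle in this interval therefore converges monotonically to the midpoint. For $i,j\in{\rm I}_m$, put

$$
E_m(i,j)=\frac1m\left(i-\tfrac12,\;j-\tfrac12\right),\qquad
R_m(i,j)=\left\{x:\left\|mx-\left(i-\tfrac12,\;j-\tfrac12\right)\right\|<\tfrac12\right\}. \tag{2}
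$$

Then mode $m$ drives every point of the open square $R_m(i,j)$ to its center $E_m(i,j)$. We write $E_m$ for the set of these centers. The four invariant squares of Section II are the $R_2(i,j)$.

### B. The controllability graph

Following [7], the graph $G_N$ has vertex set $E_1\cup\dots\cup E_N$. For $m\le N$, there is an edge $p\to E_m(i,j)$ in either of two cases:

- The vertex $p$ lies in $R_m(i,j)$.
- The vertex $p$ lies on a diagonal of $[0,1]^2$, and its trajectory under one mode in ${\rm I}_N$ enters $R_m(i,j)$.

In the second case, one switches to mode $m$ while the state is in $R_m(i,j)$. We need only two such edges in each invariant square. The reflections of Section II-A preserve $G_N$.

By Section II-B, a path of $G_N$ that starts in ${\rm cl}\,{\rm Reach}_N(x)$ stays in this set. Two vertices belong to the same *strongly connected component* (SCC) if there is a path from each to the other.

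### C. Explicit paths for a two-particle system

The following lemma describes a change of the mode number by one or by two. It does not involve $A_1$ or $A_2$.

**Lemma 1.** *Let $x=E_m(i,j)$ lie in $]0,\frac12[^2$.*

*(a) We have $x\in R_{m+1}(i,j)$ and $x\in R_{m-1}(i,j)$.*

*(b) If $x_1<\frac14<x_2$, then $x\in R_{m+2}(i,j+1)$ and $x\in R_{m-2}(i,j-1)$.*

*Proof.* The hypotheses force $m\ge2$ in (a) and $m\ge 3$ in (b), so all the modes exist. Compare (2) with the identity

$$
(m+d)\,x=\left(i-\tfrac12,\;j-\tfrac12\right)+d\,x .
$$

For (a), take $d=\pm1$ and use $\|x\|<\frac12$. For (b), take $d=\pm2$ and use $\|2x-(0,1)\|<\frac12$. ∎

**Remark 1.** The edges given by (a) move the state along a ray through the origin, and those given by (b) change the ray. We shall select the ray first and the distance from the origin afterwards.

We can now prove [7, Theorem 1], together with a bound on the number of modes.

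**Theorem 1.** *Let $A_1,A_2>0$ with $A_1\ne A_2$. Let $Q$ be one of the four squares $R_2(i,j)$, let $c$ be its center, and let $x\in Q$. If $k\ge2$ and $N\ge4k$, then $E_k\cap Q$ is contained both in the SCC of $c$ in $G_N$ and in ${\rm cl}\,{\rm Reach}_N(x)$.*

*Consequently, every point of $Q$ is at distance less than $1/k$ from this SCC and from ${\rm Reach}_N(x)$. In particular, both sets become dense in $Q$ as $N\to\infty$.*

*Proof.* By reflection, we may take $Q=\,]0,\frac12[^2$ and $c=(\frac14,\frac14)$. Mode 2 drives all of $Q$ to $c$. Hence $c\in{\rm cl}\,{\rm Reach}_N(x)$, and every vertex in $Q$ has an edge to $c$. For the two inclusions, it remains to find a path from $c$ to a given $E_k(i,j)\in Q$.

*Step 1: Separate the particles, in either order.* Modes 3 and 5 give the edges $c\to(\frac16,\frac16)$ and $c\to(\frac3{10},\frac3{10})$. From $\frac16$, mode 1 moves both particles to the right, towards $\frac12$. From $\frac3{10}$, mode 3 moves both to the left, towards $\frac16$.

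In each case the trajectory has the form $(\xi(A_1t),\xi(A_2t))$, where $\xi$ is strictly monotone and $\xi(\tau)=\frac14$ for some $\tau>0$. At a time strictly between $\tau/A_1$ and $\tau/A_2$, only the faster particle has passed $\frac14$. That particle is on the right in the first case and on the left in the second. So one trajectory enters $R_4(1,2)$ and the other enters $R_4(2,1)$. This gives paths from $c$ to both $(\frac18,\frac38)$ and $(\frac38,\frac18)$.

*Step 2: Change the mode in steps of two.* For positive integers $a,b$, put

$$
P(a,b)=E_{2(a+b-1)}(a,b)=\frac{(2a-1,\;2b-1)}{4(a+b-1)} .
$$

The coordinates are positive and add up to $\frac12$, so $P(a,b)\in Q$. If $a<b$, the first is below $\frac14$ and the second is above it. Lemma 1(b) then gives the edges

$$
P(a,b)\to P(a,b\pm1).
$$

If $i<j$, note that $(\frac18,\frac38)=P(i,3i-1)$. Both $3i-1$ and $j$ exceed $i$, so these edges lead from $(\frac18,\frac38)$ to $P(i,j)$. If $i>j$, exchange the coordinates and start from $(\frac38,\frac18)$. If $i=j$, then $P(i,j)=c$. In all cases there is a path from $c$ to $P(i,j)$.

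*Step 3: Change the mode in steps of one.* The point $E_m(i,j)$ lies in $Q$ for $m=2(i+j-1)$ and for $m=k$, and hence for every $m$ in between. For these $m$, Lemma 1(a) gives the edges

$$
E_m(i,j)\to E_{m\pm1}(i,j).
$$

They lead from $P(i,j)$ to $E_k(i,j)$, which completes the path.

No mode on the path exceeds $\max\{5,\;8\min(i,j)-4,\;2(i+j-1),\;k\}$. This is at most $4k$, because $i,j\le k/2$. Finally, every number in $]0,\frac12[$ is at distance less than $1/k$ from some $(i-\frac12)/k$ with $1\le i\le k/2$. This gives the distance bound and the density. ∎

**Remark 2.** As an example, let $A_1<A_2$ and take the target $E_7(2,3)$. The path is

$$
\left(\tfrac14,\tfrac14\right)\xrightarrow{3}\left(\tfrac16,\tfrac16\right)\xrightarrow{1,\ \text{then }4}\left(\tfrac18,\tfrac38\right)\xrightarrow{10}\left(\tfrac3{20},\tfrac7{20}\right)\xrightarrow{8}\left(\tfrac3{16},\tfrac5{16}\right)\xrightarrow{7}\left(\tfrac3{14},\tfrac5{14}\right),
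$$

where each arrow is labeled by the modes applied.

**Remark 3.** The bound $4k$ has the right order. Every mode $u\le N$ pushes to the right on $]0,\frac1{2N}[$, as observed in [4, Appendix A]. For $N\ge2$, a trajectory from $(\frac14,\frac14)$ therefore keeps both coordinates at least $\frac1{2N}$. Accuracy $1/k$ throughout the square thus requires $N\ge k/2$.

**Remark 4.** The values of the coefficients matter only in Step 1. The proof therefore also covers positive coefficients that depend on the mode, provided that the same particle is strictly faster under modes 1 and 3.

## IV. Conclusion

For two particles with distinct positive coefficients in the ideal one-dimensional model, dense reachability in each invariant square follows from an explicit sequence of modes. An interrupted mode puts the particles in the required order. Steps of two in the mode number then set the ratio of their positions, and steps of one set the scale. The number of modes needed grows linearly with the inverse of the accuracy. Systems with three or more particles are not treated here.

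## References

[1] H. Bruus. Acoustofluidics 7: The acoustic radiation force on small particles. *Lab on a Chip*, 12(6):1014–1021, 2012.

[2] P. Glynne-Jones, R. J. Boltryk, N. R. Harris, A. W. J. Cranny, and M. Hill. Mode-switching: A new technique for electronically varying the agglomeration position in an acoustic particle manipulator. *Ultrasonics*, 50(1):68–75, 2010.

[3] D. B. Möller. *Acoustically driven particle transport in fluid chambers*. PhD thesis, ETH Zurich, 2013.

[4] G. Perticarari, D. Wu, and T. Baasch. The feasibility of acoustophoresis multimodal control. arXiv:2510.06116, 2025.

[5] Z. Shaglwf, B. Hammarström, D. Shona Laila, M. Hill, and P. Glynne-Jones. Acoustofluidic particle steering. *The Journal of the Acoustical Society of America*, 145(2):945–955, 2019.

[6] F. J. Trujillo, S. Eberhardt, D. Möller, J. Dual, and K. Knoerzer. Multiphysics modelling of the separation of suspended particles via frequency ramping of ultrasonic standing waves. *Ultrasonics Sonochemistry*, 20, 2013.

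[7] D. Wu, G. Perticarari, and T. Baasch. Controllability analysis of multi-modal acoustic particle manipulation in one-dimensional standing waves. arXiv:2504.03296, 2025.

[8] Q. Zhou, V. Sariola, K. Latifi, and V. Liimatainen. Controlling the motion of multiple objects on a Chladni plate. *Nature Communications*, 7:12764, 2016.
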